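\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\MESE}{\textup{MESE}}
\newcommand{\done}{\hfill\ensuremath{\blacksquare}}

\begin{document}
\title{Anisotropic diffusion with a fixed threshold as an oracle\\ estimator for one-dimensional change-point regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The anisotropic diffusion of Perona and Malik is meant to remove noise without blurring boundaries, but its equation is ill-posed and its statistical accuracy is poorly understood. We analyze the original explicit scheme in one dimension, applied to raw data with a threshold that is constant in time. The regression function is Lipschitz between separated jumps whose sizes are bounded away from zero. The errors are independent and sub-Gaussian, with any fixed variance. For the edge-stopping function $1/(1+s^2)$, a threshold $n^{-\kappa}$ with $1/2<\kappa<3/5$, and between $n^{4/3}$ and $n^{3/2}$ steps, the risk is asymptotically equal to that of linear diffusion with the change-points known. The scheme therefore attains the minimax mean squared error $O(n^{-2/3})$. It also locates the change-points at the optimal rate $1/n$. For the other classical function, $\exp(-s^2)$, and Gaussian errors, no deterministic threshold and stopping time improve on the worst-case exponent $1/2$ of linear smoothing.
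\end{abstract}

\section{Introduction}

A regression function has a change-point where it jumps from one smooth piece to another. The brightness along a line that crosses a fire front is an example. A kernel smoother mixes the two sides of a jump, and this costs a power of the sample size. With $n$ equally spaced observations of a piecewise Lipschitz function, its best worst-case mean squared error is of order $n^{-1/2}$, against $n^{-2/3}$ when the change-points are known.

Image processing has a well-known remedy. Gaussian smoothing amounts to solving the heat equation, and Perona and Malik (1990) replaced that equation by
\begin{equation}\label{pde}
\partial_tu=\nabla\cdot\left[f\left(\|\nabla u\|/k\right)\nabla u\right],
\qquad f(s)=\frac{1}{1+s^2}\quad\text{or}\quad f(s)=e^{-s^2}.
\end{equation}
We call these the rational and the exponential edge-stopping functions. Where the gradient is large compared with the threshold $k$, Equation (\ref{pde}) diffuses backward across the gradient. It is therefore ill-posed, although its discretizations are used with success (Kichenassamy, 1997). Black et al.\ (1998) relate the choice of $f$ to robust estimation and take $k$ from a robust estimate of scale.

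Statisticians have reached optimal rates in other ways. One can estimate the change-points and then smooth between them (M\"uller, 1992; Gijbels et al., 1999), or penalize total variation (Mammen and van de Geer, 1997). Thompson and Braun (2020) start from (\ref{pde}), with both functions $f$ and a threshold that is constant in time. In search of a consistent method of the same kind, they introduce a local constant estimator whose weights compare the values of a pilot estimate. It performs best in their simulations when the pilot is the true function. This suggests asking whether the diffusion itself can match such an oracle, and whether the choice of $f$ matters.

Arias-Castro and Donoho (2009) call the belief that such equations outperform linear filters near edges the ``PDE folk theorem''. They disprove the analogous belief for the running median, show that two passes of medians attain $n^{-2/3}$ in one dimension, and leave the nonlinear equations as a challenge. The closest results on the Perona--Malik scheme are deterministic. Esedoglu (2001) shows that, for piecewise smooth data and a suitably scaled threshold, the one-dimensional scheme tends to heat equations coupled at the jumps. Esedoglu (2006) gives restricted comparison principles, and Colombo and Gobbino (2011) describe the slow evolution of piecewise constant data. Pollak et al.\ (2000) use a limiting form of the scheme for segmentation. We know of no earlier risk bound showing that the fixed-threshold scheme improves on linear smoothing at a fixed noise level.

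In this paper we answer both questions in one dimension, for separated jumps whose sizes are bounded away from zero. Theorem 1 shows that the rational function, with a small threshold and a suitable number of steps, matches an oracle that knows the change-points. The noise may be much larger than the jumps. With Gaussian errors, nearly every difference between neighbouring observations is then in the backward regime, so the scheme is far from a perturbation of the heat equation. Theorem 2 shows that the exponential function cannot improve on the exponent of linear smoothing, and that the rational function cannot either unless its threshold is polynomially small. We prove nothing about the scheme in two or more dimensions.

\section{Anisotropic diffusion for regression}

Consider the model $Y_i=g(i/n)+\epsilon_i$, $i=1,\ldots,n$. We call the indices $i$ \emph{pixels}. The \emph{bond} $x\in\{0,\ldots,n\}$ lies between pixels $x$ and $x+1$. An \emph{interval} is a set of consecutive pixels, and $(x,x']=\{i:x<i\le x'\}$. Fix $0<\lambda\le1/4$ and put $\psi(s)=sf(s/k)$. The Perona--Malik scheme is
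\begin{equation}\label{pm}
u_0=Y,\qquad u_{t+1}(i)=u_t(i)+\lambda\left[\psi(s_t(i))-\psi(s_t(i-1))\right],
\end{equation}
where $s_t(x)=u_t(x+1)-u_t(x)$ for $0<x<n$ and $s_t(0)=s_t(n)=0$. As in Thompson and Braun (2020), the loss is
\[
\MESE(u)=\frac1n\sum_{i=1}^n\left(u(i)-g(i/n)\right)^2.
\]
We write $\|\cdot\|$ for the Euclidean norm. The partial sums and the \emph{cumulative flux} are
\[
U_t(x)=\sum_{i\le x}u_t(i),\qquad F_t(x)=U_t(x)-U_0(x)=\lambda\sum_{r<t}\psi(s_r(x)).
\]

With the rates $p_t(x)=\lambda f(s_t(x)/k)$ for $0<x<n$ and $p_t(0)=p_t(n)=0$, the scheme reads
\begin{equation}\label{lin}
u_{t+1}(i)=u_t(i)+p_t(i)s_t(i)-p_t(i-1)s_t(i-1).
\end{equation}
Once the rates are recorded, (\ref{lin}) is a linear recursion, which we may apply to the signal and the noise separately. Each step takes convex combinations, so the maximum principle holds.

Fix $t$. Start a random walk at the bond $x$ and let it use the rates $p_{t-1},\ldots,p_0$ in turn. From $y$ it moves to each of $y\pm1$ with probability $p_r(y)$, and otherwise stays. Let $X_x$ be its final position. The symbols $\bE$ and $\bP$ refer to such walks, with the data held fixed. The walk is a martingale with steps of size at most one, so
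\begin{equation}\label{azuma}
\bE X_x=x,\qquad \bE(X_x-x)^2\le t,\qquad \bP(|X_x-x|>z)\le2e^{-z^2/(2t)}.
\end{equation}

\textbf{Lemma 1} \emph{For any rates in $[0,1/4]$ that vanish at $0$ and $n$, the recursion (\ref{lin}) satisfies $U_t(x)=\bE U_0(X_x)$, and $U_t$ is convex if $U_0$ is. For $x<x'$ the walks can be coupled so that $X_x\le X_{x'}$. In particular, if $|\sum_Iu_0|\le B\sqrt{|I|}$ for all intervals $I$, then the same holds for $u_t$.}

\emph{Proof.} Summing (\ref{lin}) gives
\[
U_{t+1}(x)=U_t(x)+p_t(x)\left[U_t(x+1)-2U_t(x)+U_t(x-1)\right],
\]
which proves the representation. The second differences of $U_t$ are the $s_t(x)$, and
\begin{equation}\label{fwd}
s_{t+1}(x)=(1-2p_t(x))s_t(x)+p_t(x-1)s_t(x-1)+p_t(x+1)s_t(x+1).
\end{equation}
This preserves nonnegativity. Each walk moves with probability at most $1/2$, so we can let at most one of them move at each step until they meet, and move them together afterwards. Finally,
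\[
\Big|\sum_{(x,x']}u_t\Big|=\Big|\bE\sum_{(X_x,X_{x'}]}u_0\Big|\le B\,\bE\sqrt{X_{x'}-X_x}\le B\sqrt{x'-x}.\tag*{$\blacksquare$}
\]

The lemma holds however the rates depend on the noise. The idea of controlling data-dependent averaging on a line by interval averages of the initial data appears in H\"aggstr\"om (2012), for the Deffuant model.

The odd function $\psi$ has $\psi'\le1$. It increases on $[0,k_*]$ and decreases afterwards, where $k_*=k$ for the rational function and $k_*=k/\sqrt2$ for the exponential. Call $x$ an \emph{up-knot} at time $t$ if $s_t(x)>k_*$, and a \emph{down-knot} if $s_t(x)<-k_*$. The knots are the bonds that the scheme treats as edges. The next lemma is a discrete-time form of a known one-dimensional property (Esedoglu, 2001; Ghisi and Gobbino, 2011).

\textbf{Lemma 2} \emph{An up-knot $x$ at time $t$ was an up-knot at all earlier times. Hence $F_r(x)$ is nonnegative and nondecreasing for $r\le t+1$. The symmetric statement holds for down-knots.}

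\emph{Proof.} The map $s\mapsto s-2\lambda\psi(s)$ is increasing. So $s_t(x)\le k_*$ implies
\[
s_{t+1}(x)\le s_t(x)-2\lambda\psi(s_t(x))+2\lambda\psi(k_*)\le k_*.\tag*{$\blacksquare$}
\]

The third lemma says that a bond which has carried a large flux cannot be next to a large value.

\textbf{Lemma 3} \emph{Let $L\ge1$ be an integer. Suppose that $|\sum_I(u_r-\mu)|\le b|I|+B\sqrt{|I|}$ for $r\in\{0,t\}$ and all intervals $I\subset(x-L,x+L]$. If $|F_t(x)|>2(bL+B\sqrt L)$, then}
\[
|u_t(i)-\mu|\le b+B/\sqrt L+Lk\qquad\text{for } i=x,\,x+1.
\]

\emph{Proof.} Suppose $F_t(x)>0$; the other case is symmetric. For $|y-x|\le L$ we have $|F_t(y)-F_t(x)|\le2(bL+B\sqrt L)$, so $F_t(y)>0$. Such a bond $y$ is neither $0$ nor $n$, and by Lemma 2 it is not a down-knot. Thus $s_t(y)\ge-k$. It follows that $u_t(i)$ is at most the average of $u_t$ on $(x,x+L]$ plus $Lk$, and at least its average on $(x-L,x]$ minus $Lk$. \done

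\section{Oracle property of the rational edge-stopping function}

We work under the following assumptions, in which $M\ge1$ is an arbitrary constant.
\begin{itemize}
\item[T1] The errors are independent, with mean $0$, variance $\sigma^2>0$ and $\E\exp(\epsilon_i^2/M^2)\le2$.
\item[T2] We have $|g|\le M$. There are points $0=\theta_0<\theta_1<\dots<\theta_{S+1}=1$, at least $1/M$ apart, such that $g$ is $M$-Lipschitz on each $(\theta_j,\theta_{j+1}]$. The number $S\ge0$ and the points are unknown.
\item[T3] The jumps $\Delta_j=g(\theta_j+)-g(\theta_j)$ satisfy $|\Delta_j|\ge1/M$ for $1\le j\le S$.
\item[T4] The scheme uses $f(s)=1/(1+s^2)$ and $k=n^{-\kappa}$, with $1/2<\kappa<3/5$.
\end{itemize}
The change-points lie on the bonds $x_j=\lfloor n\theta_j\rfloor$, $1\le j\le S$. The \emph{oracle estimator} $v_t$ is the recursion (\ref{lin}) started from $Y$, with rate $0$ at the bonds $x_j$ and rate $\lambda$ at all other interior bonds. It is linear diffusion on each true segment separately.

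\textbf{Theorem 1} \emph{Under T1--T4 there are positive constants $\eta,c,C,n_0$, depending only on $M,\sigma,\kappa,\lambda$, such that the following hold for $n\ge n_0$ and every integer $T$ with $n^{4/3-\eta}\le T\le n^{3/2+\eta}$.}
\begin{itemize}
\item[(a)] \emph{For each $R\ge1$, with probability at least $1-C\exp(-R^c)-Cn^{-2}$, every knot at time $T$ is within $R$ of some $x_j$, and every $x_j$ is within $R$ of a knot.}
\item[(b)] $\E\,n^{-1}\|u_T-v_T\|^2\le n^{-c}\,T^{-1/2}$.
\end{itemize}

\emph{Proof.} Throughout, $n$ is large. The constants $c,C$ may change from line to line and depend only on $M,\sigma,\kappa,\lambda$. What is special about the rational function is that
\begin{equation}\label{rate}
k^2/2\le s\psi(s)\le k^2\qquad\text{for }|s|\ge k.
\end{equation}
All knots thus dissipate the sum of squares at about the same rate. Step 2 uses this to show that a jump spreads slowly. Steps 3 and 4 show that the knots due to noise disappear while the jumps survive. Step 5 compares the remaining evolution with the oracle.

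\textbf{Step 1. Bounds inherited from the data.}
Put $\rho(x)=\min_j|x-x_j|$, with $\rho=n$ if $S=0$. Let $A_0\le A\le n$ and $B=\sqrt{\log A}$. The constant $A_0$ is large and is chosen last; $c$ and $C$ do not depend on $A$. Let $\Omega_A$ be the event that, for all $x<x'$, all $j$ and all integers $L\ge1$,
\[
\Big|\sum_{(x,x']}\epsilon_i\Big|\le C_0\sqrt{(x'-x)\log(A+\rho(x)+\rho(x'))},
\qquad \sum_{|i-x_j|\le L}\epsilon_i^2\le C_0(L+\log A).
\]
For large $C_0$, Chernoff bounds and a union bound give $\mathbb P(\Omega_A^c)\le CA^{-2}$. These events increase with $A$. The argument is deterministic on $\Omega_A$ until the end of Step 5. By the maximum principle, $|u_t|\le C\sqrt{\log n}$.

The scheme is gradient descent with step $\lambda$ for
\[
\mathcal E_t=\frac{k^2}{2}\sum_x\log\left(1+s_t(x)^2/k^2\right).
\]
The Hessian of this function is at most $4$ times the identity, because $\psi'\le1$. Hence
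\begin{equation}\label{energy}
\|u_{t+1}-u_t\|^2\le2\lambda(\mathcal E_t-\mathcal E_{t+1}),\qquad \mathcal E_0\le Cnk^2\log n\le n^{-c}.
\end{equation}
Summing (\ref{pm}) between two bonds $x$ and $y$ also gives
\begin{equation}\label{twobonds}
|\psi(s_t(x))|\le\frac{k^2}{|s_t(y)|}+\lambda^{-1}|x-y|^{1/2}\|u_{t+1}-u_t\|.
\end{equation}

We measure the spreading of the jumps by
\[
m_t^j(x)=\bE|X_x-x_j|,\qquad w_t^j=m_t^j(x_j),\qquad w_t=\max_jw_t^j,
\]
with $w_t=0$ if $S=0$. By Lemma 1, $m_t^j$ is convex and $1$-Lipschitz. The function $m_t^j(x)-|x-x_j|$ takes values in $[0,w_t^j]$, is convex on each side of $x_j$, and vanishes at $0$ and $n$. Its slope at distance $d$ or more from $x_j$ is therefore at most $w_t^j/d$ in absolute value.

Suppose that $t\le t_*:=n^{4/3}/\log^2n$, $w_t\le A$ and $\rho(x)\le A$. Let $d\le\min(A,k^{-2/3})$, and let $I\subset(x-d/2,x+d/2]$ be an interval. We claim that
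\begin{align}
|F_t(x)|&\le Cw_t+CB\left(1+\min\{\sqrt t,\ \rho(x)+w_t\}\right)^{1/2},\label{flux}\\
\Big|\sum_Iu_t\Big|&\le C|I|+CB\sqrt{|I|},\label{crude}\\
\Big|\sum_I\left(u_t-g(x/n)\right)\Big|&\le CB\sqrt{|I|}\qquad\text{if also }\max(4,w_t^2)\le d\le\rho(x).\label{fine}
\end{align}
To see this, write
\[
g(i/n)=\gamma(i)+\tfrac12\sum_j\Delta_j\,\mathrm{sgn}\left(i-x_j-\tfrac12\right),
\]
where $\gamma$ is $(M/n)$-Lipschitz. We apply Lemma 1 to each part of $Y$.
\begin{itemize}
\item \emph{The noise.} For $|y-x|\le d$ we have $\bE\rho(X_y)\le\rho(y)+w_t\le3A$. By the Cauchy--Schwarz and Jensen inequalities, the noise contributes at most $CB\sqrt{|I|}$ to $\sum_Iu_t$ and at most $CB(\bE|X_x-x|)^{1/2}$ to $F_t(x)$.
\item \emph{The Lipschitz part.} The constant $\gamma(x)$ is preserved and carries no flux. On intervals $J$ within $2n^{2/3}$ of $x$ we have $|\sum_J(\gamma-\gamma(x))|\le C\sqrt{|J|}$. By (\ref{azuma}) the walks end in this range except with probability $4e^{-(\log n)^2/2}$. So $\gamma-\gamma(x)$ obeys the same bounds as the noise, up to an additive $1$.
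\item \emph{The steps.} Step $j$ has partial sums $\frac12\Delta_jm_t^j$ at time $t$, up to a constant. It contributes at most $Cw_t$ to $F_t(x)$ and at most $C|I|$ to $\sum_Iu_t$. Under the condition in (\ref{fine}), its sum over $I$ has changed by at most $Cw_t|I|/d\le C\sqrt{|I|}$.
\end{itemize}
Since $\bE|X_x-x|\le\min\{\sqrt t,2\rho(x)+w_t\}$, the claim follows. The argument applies to any rates. In particular (\ref{flux}) holds for the oracle, for which $w_t=0$.

\textbf{Step 2. A jump spreads slowly.}
Let $t_0=\lceil B^5k^{-2}\rceil$, which is less than $t_*$. We show that, for a constant $C_1\ge1$,
\begin{equation}\label{spread}
w_t\le B^{C_1}\qquad\text{for }t\le t_0.
\end{equation}

Fix a change-point and drop the index $j$ from $m_t^j$ and $\Delta_j$. Shift the coordinates so that $x_j=0$. After changing sign if necessary and subtracting a bounded constant from the data, the one-sided limits of $g$ are $-\Delta/2$ and $\Delta/2$, with $\Delta>0$. Subtract the same constant from all $U_t$ so that $U_0(0)=0$. For $|y|\le n^{0.95}$,
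\[
\left|U_0(y)-\tfrac12\Delta|y|\right|\le Cy^2/n+C_0\sqrt{|y|\log(A+|y|)}\le\tfrac1{16}\Delta|y|+CB^2.
\]
Lemma 1 and (\ref{azuma}) then give
\begin{equation}\label{vee}
\left|U_t(x)-\tfrac12\Delta m_t(x)\right|\le\tfrac1{16}\Delta m_t(x)+CB^2
\qquad\text{for }|x|\le n^{0.9},\ t\le n^{5/3}.
\end{equation}
Using a device familiar from isotonic regression, define
\[
\Lambda_t(a)=\min_{|x|\le n^{0.9}}\{U_t(x)-ax\},\qquad W_t=B^3+\int_{-\Delta/4}^{\Delta/4}\Lambda_t(a)\,da.
\]
We have $m_t(x)\ge\max(|x|,w_t^j-|x|)\ge w_t^j/2$. For $|a|\le\Delta/4$, (\ref{vee}) gives
\[
U_t(x)-ax\ge\tfrac3{16}\Delta m_t(x)-CB^2,\qquad U_t(0)\le\Delta w_t^j+CB^2.
\]
Therefore
\[
c\,(w_t^j+B^3)\le W_t\le C(w_t^j+B^3),
\]
and every minimizer lies in $Q_t=\{x:|x|\le C_2W_t\}$ for a constant $C_2$. Since $w_t^j\le n^{5/6}$, a minimizer $x$ is interior to the range of minimization. It thus satisfies
\begin{equation}\label{cross}
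u_t(x)\le a\le u_t(x+1).
\end{equation}
Moreover $\Lambda_{t+1}(a)\le\Lambda_t(a)+\lambda\psi(s_t(x))$. By (\ref{cross}), a given $x$ is a minimizer for a set of levels $a$ of measure at most $s_t(x)$. Integrating over $a$,
\begin{equation}\label{dW}
W_{t+1}-W_t\le\lambda\sum_x s_t(x)\psi(s_t(x)),
\end{equation}
where the sum is over the bonds that are minimizers for some $|a|\le\Delta/4$.

We now argue by induction. Suppose that $t<t_0$, and that $W_r\le e^B$ for all $r\le t$ at every change-point. Then (\ref{crude}) applies around every bond of $Q_t$ at all times $r\le t$.

First we bound the number $K_t$ of knots in $Q_t$ at time $t$. If $K_t>2$, let $x_-<x_+$ be the outermost ones and put $H_r=\frac12\sum_{(x_-,x_+]}u_r^2$. Then $H_0\le CW_t$, and summation by parts gives
\begin{align*}
H_{r+1}-H_r\le{}&-\lambda\sum_{x_-<x<x_+}s_r(x)\psi(s_r(x))+\tfrac12\|u_{r+1}-u_r\|^2\\
&+\lambda\psi(s_r(x_+))\,u_r(x_+)-\lambda\psi(s_r(x_-))\,u_r(x_-+1).
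\end{align*}
Consider the term at $x_+$. By Lemma 2, $F_r(x_+)$ is monotone in $r$. Its increments are at most $1$, and $|F_t(x_+)|\le CW_t$ by (\ref{vee}). We always have $|u_r(x_+)|\le CB$ by (\ref{crude}). Once $|F_r(x_+)|>CB^2$, Lemma 3 with $L=\lceil B^2\rceil$ improves this to $|u_r(x_+)|\le C$. The sum of this term over $r<t$ is thus at most $CB^3+CW_t\le CW_t$, and the same holds at $x_-$. Summing over $r<t$ and using (\ref{rate}) and (\ref{energy}), we obtain $k^2t(K_t-2)\le CW_t$. Also $K_t\le|Q_t|\le CW_t$. Hence
\begin{equation}\label{count}
K_t\le2+\frac{CW_t}{1+k^2t}.
\end{equation}

On the other bonds of $Q_t$ we have $s\psi(s)\le2\psi(s)^2$. Taking $a=\pm\Delta/4$ in (\ref{cross}) shows that some $y\in Q_t$ has $|s_t(y)|\ge c/W_t$. By (\ref{twobonds}), the bonds that are not knots contribute to (\ref{dW}) at most
\[
\zeta_t=Ce^{3B}\left(k^4+\|u_{t+1}-u_t\|^2\right).
\]
Since $B\le\sqrt{\log n}$, (\ref{energy}) gives $\sum_{t<t_0}\zeta_t\le1$. Together with (\ref{rate}) and (\ref{count}),
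\[
W_{t+1}\le\left(1+\frac{Ck^2}{1+k^2t}\right)W_t+2k^2+\zeta_t.
\]
Iterating gives $W_{t+1}\le C(B^3+k^2t_0)(1+k^2t_0)^C\le B^C$. This is less than $e^B$ when $A_0$ is large, which completes the induction and proves (\ref{spread}).

\textbf{Step 3. The lifetime of a knot.}
Let $x$ be a knot at a time $t\ge t_0$. Suppose that (\ref{fine}) holds at all times $r\le t$ for some $d$ with $4\le d\le\min(A,k^{-2/3})$. Put $\Phi_r=|F_r(x)|$.

By (\ref{fine}), $|s_r(x)|\le CB$. If $\Phi_r$ exceeds a large multiple of $B$, apply Lemma 3 with $b=0$ and $L=\lfloor\min(c\Phi_r^2/B^2,d/2)\rfloor$. Since $Lk\le L^{-1/2}$, it gives $|s_r(x)|\le CB/\sqrt L$. At a knot $|\psi(s)|\ge k^2/(2|s|)$, and the sign is constant by Lemma 2. In both cases, therefore,
\[
\Phi_{r+1}-\Phi_r\ge ck^2B^{-2}\min\{\Phi_r+B,\ B\sqrt d\}.
\]
So $\Phi_r+B$ grows geometrically until it reaches $B\sqrt d$. This takes at most $CB^2k^{-2}\log d\le CB^4k^{-2}\le t_0/2$ steps. The growth is at least linear afterwards, whence
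\begin{equation}\label{life}
|F_t(x)|\ge ck^2t\sqrt d/B.
\end{equation}

Suppose that $(\log A)^{C_1}\le\rho(x)\le\min(A,k^{-2/3})$ and that $x$ is a knot at time $t_0$. By (\ref{spread}) we may take $d=\rho(x)$. Then (\ref{life}) and (\ref{flux}) give $cB^4\sqrt d\le CB\sqrt d$, which is false when $A_0$ is large. We have shown:
\begin{equation}\label{near}
\text{no bond with }(\log A)^{C_1}\le\rho(x)\le\min(A,k^{-2/3})\text{ is a knot at any time }t\ge t_0.
\end{equation}

\textbf{Step 4. The jumps persist and distant knots disappear.}
Take $A=n$ and put
\[
R_0=\lceil(\log n)^{C_1}\rceil,\qquad t_1=\lceil k^{-20/9}\log^2n\rceil,\qquad t_2=\lceil n^{4/3-2\eta}\rceil.
\]
Since $\kappa<3/5$, a small $\eta$ gives $t_0\le t_1\le t_2/2$, $t_2\le\min(t_*,T/2)$ and $T\le n^{5/3}$. We write $\lesssim$ for inequality up to a factor $(\log n)^C$.

Return to the coordinates of Step 2. Let $L\le1/(k\log n)$ be an integer. Suppose that at time $t$ there is no knot with $R_0<|x|\le L$, and that $W_t+R_0\le cL$ for a small $c$. On $(R_0,L]$ the function $u_t$ varies by at most $Lk=o(1)$, and its average is at least $2\Delta/5$ by (\ref{vee}). Hence $u_t\ge\Delta/3$ there. Likewise $u_t\le-\Delta/3$ on $(-L,-R_0]$. It follows that
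\begin{equation}\label{gap}
\text{some bond $y$ within $R_0$ of the change-point has }|s_t(y)|\ge c/R_0.
\end{equation}
By (\ref{cross}), all minimizers now lie in $[-R_0,R_0]$. Since $s\psi(s)\le k^2$, (\ref{dW}) gives $W_{t+1}\le W_t+R_0k^2$.

By (\ref{near}) we can apply this inductively for $t_0\le t\le t_1$, with $L=\lfloor k^{-2/3}\rfloor$. Indeed, it gives $W_t\lesssim k^2t\lesssim k^{-2/9}$, which is much smaller than $L$. In particular $w_t^2\le k^{-2/3}$ for all $t\le t_1$.

Suppose that a bond with $\rho(x)>k^{-2/3}$ is a knot at time $t_1$. Then (\ref{life}) with $d=k^{-2/3}$ and (\ref{flux}) give $ck^{5/3}t_1/B\le CBt_1^{1/4}$. This means $(\log n)^{3/2}\le C\log n$, a contradiction. Hence from time $t_1$ on, every knot is within $R_0$ of a change-point.

We can now continue the induction up to time $T$ with $L=\lfloor1/(k\log n)\rfloor$, because $k^3T\le n^{-c}$ for small $\eta$. So (\ref{gap}) and $w_t\lesssim k^2t$ hold for $t_0\le t\le T$. By (\ref{flux}) and $k^2n\le1$,
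\begin{equation}\label{Fbound}
\max_x|F_t(x)|\lesssim t^{1/4}\qquad\text{for }t_1\le t\le t_2.
\end{equation}

We can now prove (a). The event $\Omega_A$ is contained in $\Omega_{A'}$ for $A\le A'\le n$. Apply (\ref{near}) with $A'=\max(A,\rho(x))$ when $\rho(x)\le k^{-2/3}$, and the present step otherwise. On $\Omega_A$, every knot at time $T$ then has $\rho(x)\le(\log A)^{C_1}$. By (\ref{gap}) there is a knot near each change-point. Take $A=\min\{n,\exp(R^{1/C_1})\}$. If this is less than $A_0$, then (a) is trivial for large $C$.

\textbf{Step 5. Comparison with the oracle.}
We stay on $\Omega_n$ and first bound $\mathcal E_{t_2}$. A pixel $i$ with $\rho(i)>k^{-2/3}$ lies in an interval of length of order $k^{-2/3}$ on which (\ref{fine}) holds at time $t_1$ and which contains no knot. So $|u_{t_1}(i)-g(i/n)|\lesssim k^{1/3}$. There are $O(k^{-2/3})$ other pixels. Writing $g$ also for the vector of its values, we get $\|u_{t_1}-g\|^2\lesssim nk^{2/3}$.

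We have $\|u_{t+1}-u_t\|^2\le4\lambda^2\sum_x\psi(s_t(x))^2\le\lambda\sum_xs_t(x)\psi(s_t(x))$. Expanding $\|u_{t+1}-g\|^2$, summing by parts and summing over $t$ therefore gives
\[
\lambda\sum_{t_1\le t<t_2}\sum_xs_t(x)\psi(s_t(x))
\le\|u_{t_1}-g\|^2+2\sum_{0<x<n}(F_{t_2}-F_{t_1})(x)\left[g\left(\tfrac{x+1}n\right)-g\left(\tfrac xn\right)\right].
\]
The right side is $\lesssim nk^{2/3}$, by (\ref{Fbound}) and the bounded variation of $g$. Also $\mathcal E_t\lesssim\sum_xs_t(x)\psi(s_t(x))$, and $\mathcal E_t$ is nonincreasing. Thus
\begin{equation}\label{E2}
\mathcal E_{t_2}\lesssim nk^{2/3}/t_2\le n^{-1/3+2\eta}k^{2/3}.
\end{equation}

Remove the $R_0$ pixels on each side of every change-point. They contribute $\lesssim1$ to $\|u_T-v_T\|^2$. Let $J$ be one of the remaining intervals, and let $P$ be one step of linear diffusion on $J$, with rate $\lambda$ inside and no flux at the ends. The standard estimates for the lazy simple random walk (Lawler and Limic, 2010, Chapter 2) give, by reflection, for $t\le n^{5/3}$,
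\begin{equation}\label{heat}
\begin{gathered}
\max_yP^t(i,y)+\sum_y|P^t(i,y+1)-P^t(i,y)|\le C(1+t)^{-1/2},\\
\sum_y|P^{t+1}(i,y)-P^t(i,y)|\le C(1+t)^{-1}.
\end{gathered}
\end{equation}
The same bounds hold on the segments of the oracle.

On $J$, the difference $e_t=u_t-v_t$ satisfies
\[
e_{t+1}(i)=(Pe_t)(i)+\lambda\left[\phi_t(i)-\phi_t(i-1)\right].
\]
Here $\phi_t=\psi(s_t)-s_t$ on the interior bonds of $J$. At an end bond $x$ of $J$ we have $\phi_t(x)=\psi(s_t(x))-[v_t(x+1)-v_t(x)]$, or $\phi_t(x)=0$ if $x\in\{0,n\}$. Solving from time $t_2$ writes $e_T$ as a sum of three terms. We compare the squared norm of each with $N:=n/\sqrt T$.

\emph{The initial term.} The partial sums of $u_{t_2}-v_{t_2}$ are $\lesssim t_2^{1/4}$, by (\ref{Fbound}) and by (\ref{flux}) for the oracle. Summation by parts and (\ref{heat}) give $|P^{T-t_2}e_{t_2}|\lesssim t_2^{1/4}T^{-1/2}$ at every pixel. The squared norm is $\lesssim N\sqrt{t_2/T}\lesssim Nn^{-\eta/2}$.

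\emph{The interior bonds.} Let $\nabla$ denote the difference across a bond. For any vector $z$ we have $\lambda\|\nabla z\|^2\le\|z\|^2-\|Pz\|^2$, so $\lambda\sum_t\|\nabla P^tz\|^2\le\|z\|^2$. By duality, this term has squared norm at most $\lambda\sum_t\sum_x\phi_t(x)^2$, summed over $t_2\le t<T$ and the interior bonds. These bonds are not knots, so $|\phi_t|\le|s_t|^3/k^2\le8|\psi_t|^3/k^2$, where $\psi_t(x)=\psi(s_t(x))$. Since $\psi_t(0)=0$, we have $\max_x\psi_t(x)^2\le2\|\psi_t\|\,\|u_{t+1}-u_t\|/\lambda$. Also $\|\psi_t\|^2\le2\mathcal E_t$. Therefore
\[
\sum_x\psi_t(x)^6\le C\mathcal E_t^2\,\|u_{t+1}-u_t\|^2.
\]
By (\ref{energy}) and (\ref{E2}), the squared norm is at most
\[
Ck^{-4}\mathcal E_{t_2}^3\lesssim k^{-2}n^{-1+6\eta}\le Nn^{-1/20+7\eta}.
\]

\emph{The end bonds.} Let $x=x_j\pm R_0$. By (\ref{twobonds}) and (\ref{gap}), $|\psi_t(x)|\lesssim k^2+\|u_{t+1}-u_t\|$. The oracle has no flux at $x_j$, so summing its recursion between $x_j$ and $x$ and using (\ref{heat}) gives $|v_t(x+1)-v_t(x)|\lesssim1/t$. Hence
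\[
\sum_{t_2\le t<T}\phi_t(x)^2\lesssim k^4T+\mathcal E_{t_2}+1/t_2.
\]
A column of $P^t$ has squared norm at most $C(1+t)^{-1/2}$. By the Cauchy--Schwarz inequality, the squared norm of this term is
\[
\lesssim\sqrt T\left(k^4T+\mathcal E_{t_2}+1/t_2\right)\lesssim N\left(n^{2-4\kappa+2\eta}+n^{-1/6+3\eta}\right).
\]

For small $\eta$, all these powers of $n$ are negative. So $\|u_T-v_T\|^2\le Nn^{-c}$ on $\Omega_n$. On its complement, $|u_T-v_T|\le2\max_i|Y_i|$. By the Cauchy--Schwarz inequality, that event contributes at most $Cn^{-1}\log n$ to the expectation in (b), which is negligible. \done

\subsection{Rate of convergence of the estimator}

\textbf{Corollary 1} \emph{Under T1--T4, uniformly in $g$ and in $T$ in the range of Theorem 1,}
\[
\frac{\E\,\MESE(u_T)}{\E\,\MESE(v_T)}\longrightarrow1.
\]
\emph{In particular, $\E\,\MESE(u_T)=O(n^{-2/3})$ for $T=\lceil n^{4/3}\rceil$. If $g$ is piecewise constant, then $\E\,\MESE(u_T)=O(n^{-3/4})$ for $T=\lceil n^{3/2}\rceil$.}

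\emph{Proof.} The bias of $v_T(i)$ is at most $M\sqrt T/n$, and it vanishes for piecewise constant $g$. The variance is at most $CT^{-1/2}$ by (\ref{heat}). It is at least $cT^{-1/2}$, because half of the weight lies within $2\sqrt T$ of $i$. The result follows from Theorem 1(b) and the triangle inequality. \done

For Gaussian errors, $n^{-2/3}$ is the minimax rate for Lipschitz functions even without jumps, and a change-point cannot be located at a rate faster than $1/n$ (Korostelev and Tsybakov, 1993). One run of the scheme attains both rates, with no logarithmic loss.

\section{Lower bounds for the exponential function and for large thresholds}

Let $g_0=0$ and let $g_1$ be the indicator of $(1/2,1]$. Both satisfy T2 and T3 with $M=2$. Under T4, Corollary 1 gives risk $O(n^{-3/4})$ at both.

\textbf{Theorem 2} \emph{Let the errors be independent $N(0,\sigma^2)$ and let $\delta>0$. Suppose that either $f(s)=e^{-s^2}$ and $k>0$ is arbitrary, or $f(s)=1/(1+s^2)$ and $k\ge n^{-1/4}\log n$. Then for $n\ge n_0(\sigma,\lambda,\delta)$, all such deterministic $k$, and all deterministic $T\ge0$,}
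\[
\max_{g\in\{g_0,g_1\}}\E\,\MESE(u_T)\ge n^{-1/2-\delta}.
\]

\emph{Proof.} Constants in this proof do not depend on $n$, $k$ or $T$. Put $B=C\sigma\sqrt{\log n}$. For large $C$, the event $\Omega$ that $|\sum_I\epsilon_i|\le B\sqrt{|I|}$ for all intervals has probability tending to $1$.

\textbf{Step 1. Early stopping leaves noise.}
Let $T\le n$ and $g=g_0$. On $\Omega$, Lemma 1 gives $|F_T|\le Bn^{1/4}$. Let $I$ be an interval of length $b=\lceil\sqrt n\log^2n\rceil$. With probability at least $1/4$, both $\Omega$ and $|\sum_I\eps_i|\ge\sigma\sqrt b$ hold, where $\eps_i=\epsilon_i$. Then $|\sum_Iu_T|\ge\sigma\sqrt b/2$, so $\sum_Iu_T^2\ge\sigma^2/4$. Summing over disjoint intervals, the risk is at least $c/b$.

From now on $T>n$. Put $T'=\lceil T/2\rceil$, $R=\lceil\sqrt n\rceil$ and $x_1=\lfloor n/2\rfloor$. On $\Omega$, for either signal, Lemma 1 gives
\begin{equation}\label{Fcrude}
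|F_t(x)|\le(1+B)\sqrt t.
\end{equation}
In Steps 2 and 3, $f$ is exponential. Put $z=k\sqrt{\log T}$, so that $\psi(az)=azT^{-a^2}$, and put $z_0=\sigma\sqrt{\log n}$. Fix $0<\beta<1/2$ with $(1+\beta)^5<1+2\delta$.

\textbf{Step 2. A small threshold leaves outliers.}
Suppose that $z\le(1+\beta)z_0$, and take $g=g_0$. Let $z_1=(1+\beta)^2z_0$. For $s\ge z_1$ we have $T\psi(s)\le z_1T^{-2\beta}\le1$.

Fix a pixel $1<i<n$. By a union bound there is a constant $C_3$ such that, with probability at least $1/2$, the average of $Y$ is at most $C_3$ on every interval that starts at $i+1$ or ends at $i-1$. Suppose that this holds and that, independently, $Y_i\ge z_1+C_3+2$. We claim that for all $t\le T$,
\[
u_t(i)\ge z_1+C_3+1,\qquad u_t(i\pm1)\le C_3+1.
\]
If this holds before time $t$, then pixel $i$ has lost at most $\lambda$ to each side, which gives the first bound. To the right of $i$, the scheme is the recursion (\ref{lin}) with rate zero at the bond $i$, plus a source of total size at most $\lambda$. By Lemma 1 for these rates,
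\[
u_t(i+1)\le\lambda+\bE\sum_{(i,X_{i+1}]}Y\le\lambda+C_3\,\bE(X_{i+1}-i)=\lambda+C_3.
\]
The left side is symmetric. So the risk is at least $c\,\mathbb P(\epsilon_1\ge z_1+C_3+2)\ge n^{-(1+\beta)^5/2}$.

\textbf{Step 3. A larger threshold removes every knot near the jump.}
Suppose that $z>(1+\beta)z_0$, and take $g=g_1$. We show that, with probability tending to $1$,
\begin{equation}\label{noknot}
\text{there is no knot within $R$ of $x_1$ at time $T'$.}
\end{equation}
Note that $B\le Cz$ and $k\le z/\sqrt{\log n}$. Put $\alpha=\beta/8$. By Lemma 1 there is an integer constant $D_0$ such that, on $\Omega$, every average of $u_t$ over $D_0$ consecutive pixels is at most $\alpha z/2$ in absolute value.

Call an observation \emph{large} if $|Y_i|\ge\alpha z$. This has probability at most $n^{-\alpha^2/3}$. Put $N_0=\lceil6/\alpha^2\rceil$ and $D=2N_0D_0$. By union bounds, with probability tending to $1$, the event $\Omega$ holds together with the following:
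\begin{itemize}
\item[(i)] $|Y_i|\le(1-\beta/2)z$ for $|i-x_1|\le3R$;
\item[(ii)] no interval of length $2D+2D_0$ contains $N_0$ large observations.
\end{itemize}

Suppose that $u_t(i)\ge\alpha z$ and $|i-x_1|\le2R$. Within $D_0$ of $i$ on each side there is a pixel with value at most $\alpha z/2$. Since $kD_0<\alpha z/2$, there is an up-knot on the left and a down-knot on the right within this distance. By Lemma 2, the flux across these two bonds has always been outward. The maximum principle between them then yields an observation of size at least $u_t(i)$. Negative values are symmetric. Thus, for $|i-x_1|\le2R$ and every $t$:
\begin{itemize}
\item[(iii)] $|u_t(i)|\le(1-\beta/2)z$;
\item[(iv)] if $|u_t(i)|\ge\alpha z$, there are knots of both signs and a large observation within $D_0$ of $i$.
\end{itemize}

Now let $x$ be a knot that violates (\ref{noknot}). If $|s_t(x)|\le z/2$ for all $T/4\le t\le T'$, then $|F_{T'}(x)|\ge czT^{3/4}$, which contradicts (\ref{Fcrude}). So $|s_t(x)|>z/2$ for some such $t$. By (iv), there are knots of both signs within $D_0+1$ of $x$ at time $t$. By Lemma 2, at every time $r\le t$ the flux $F_r$ is nonnegative at one of them and nonpositive at the other. By (iii), it changes by at most $2z$ between adjacent bonds. Hence
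\[
|F_r(y)|\le CDz\qquad\text{for }r\le t,\ |y-x|\le D.
\]
A knot with $|s|\le(1-\beta/4)z$ has $|\psi(s)|\ge\frac12zT^{-1+\beta/4}$. By Lemma 2, each of these bonds $y$ can be such a knot at no more than $CDT^{1-\beta/4}$ times $r<t$. Since $t\ge T/4$, there is a time $r<t$ at which every one of them has either $|s_r(y)|\le k$ or $|s_r(y)|>(1-\beta/4)z$.

The bond $x$ is of the second kind: it is a knot at time $r$, and $r$ avoids the times just counted. By (iii), both pixels next to a bond of the second kind have $|u_r|\ge\beta z/4$. So every pixel of $(x-D,x+D]$ has $|u_r|\ge\beta z/4-2Dk\ge\alpha z$. By (iv) this contradicts (ii), and (\ref{noknot}) follows.

For the rational function with $k\ge n^{-1/4}\log n$, statement (\ref{noknot}) holds on all of $\Omega$. A knot at time $T'$ would have $|F_{T'}|\ge ck^2T/B$. This contradicts (\ref{Fcrude}), because $k^2\sqrt T\ge\log^2n$.

\textbf{Step 4. Without knots the jump is blurred.}
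Let $g=g_1$, and assume $\Omega$ and (\ref{noknot}), for either function $f$. By Lemma 2, $p_t(y)\ge\lambda/2$ for $t\ge T'$ and $|y-x_1|\le R$.

Let $h_t$ be the recursion (\ref{lin}) applied to $g_1$. By (\ref{fwd}),
\[
h_t(y+1)-h_t(y)=\bP(x_1+Z_t=y),
\]
where $x_1+Z_t$ is the walk that starts at $x_1$ and uses the rates $p_0,p_1,\ldots$ in forward order. Put $m=\lfloor n/16\rfloor\le T-T'$ and condition on $Z_{T-m}=y$.

If $|y|<R/2$, Kolmogorov's inequality shows that $Z$ stays in $[-R,R]$ until time $T$ with probability at least $3/4$. It therefore gains variance at least $cm$. If $|y|\ge R/2$, then $y^2\ge m$. In both cases the conditional second moment of $Z_T$ is at least $c(y^2+m)$. Its conditional fourth moment is at most $C(y^2+m)^2$, by the Azuma inequality. The Paley--Zygmund inequality now gives $\bP(|Z_T|\ge c_1\sqrt n)\ge c_1$ for a constant $c_1>0$.

Let $b=\lfloor c_1\sqrt n\rfloor$. On $(x_1-b,x_1+b]$ the function $h_T$ varies by at most $1-c_1$. Apply Lemma 1 to the noise. The averages of $u_T$ on the two halves of this interval then differ by at most $1-c_1+2B/\sqrt b\le1-c_1/2$. The averages of $g_1$ differ by $1$. Hence $\MESE(u_T)\ge cb/n\ge cn^{-1/2}$, with probability tending to $1$. \done

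\section{Discussion and conclusions}

The two edge-stopping functions of Perona and Malik are often presented as alternatives. In one dimension and at a fixed noise level they behave differently. The exponential function cannot remove the noise outliers and keep the jumps well enough to improve on the exponent of linear smoothing. The rational function can, because it passes a flux of about $k^2/s$ across a gap of size $s$. This empties an outlier in a number of steps not much larger than $k^{-2}$, whereas a jump between two long segments lasts far longer.

The results also bear on tuning. A threshold of the order of the noise level falls under Theorem 2 for both functions, and gives no gain in the exponent. The gain in Theorem 1 comes from a threshold far below the noise level. Within its range, the number of steps can be chosen as if the change-points were known, with $\sqrt T/n$ as the bandwidth. The oracle property is asymptotic, and the constants in the proof grow quickly with the ratio of the noise level to the jump size.

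Three questions remain open. First, we do not claim that the ranges of $\kappa$ and $T$ are the largest possible. Second, T3 excludes jumps that shrink with $n$, which the class of Arias-Castro and Donoho (2009) allows. Third, Lemmas 1 and 2 use the order of the line. Theorem 1 applies to a single line of pixels crossing a front, provided the profile along that line satisfies T2 and T3. An analysis of the fixed-threshold scheme on a whole image will need other tools.

\section*{References}

Arias-Castro, E. and Donoho, D. L. (2009). Does median filtering truly preserve edges better than linear filtering? \emph{Annals of Statistics} 37, 1172--1206.

Black, M. J., Sapiro, G., Marimont, D. H. and Heeger, D. (1998). Robust anisotropic diffusion. \emph{IEEE Transactions on Image Processing} 7, 421--432.

Colombo, M. and Gobbino, M. (2011). Slow time behavior of the semidiscrete Perona--Malik scheme in one dimension. \emph{SIAM Journal on Mathematical Analysis} 43, 2564--2600.

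Esedoglu, S. (2001). An analysis of the Perona--Malik scheme. \emph{Communications on Pure and Applied Mathematics} 54, 1442--1487.

Esedoglu, S. (2006). Stability properties of the Perona--Malik scheme. \emph{SIAM Journal on Numerical Analysis} 44, 1297--1313.

Ghisi, M. and Gobbino, M. (2011). On the evolution of subcritical regions for the Perona--Malik equation. \emph{Interfaces and Free Boundaries} 13, 105--125.

Gijbels, I., Hall, P. and Kneip, A. (1999). On the estimation of jump points in smooth curves. \emph{Annals of the Institute of Statistical Mathematics} 51, 231--251.

H\"aggstr\"om, O. (2012). A pairwise averaging procedure with application to consensus formation in the Deffuant model. \emph{Acta Applicandae Mathematicae} 119, 185--201.

Kichenassamy, S. (1997). The Perona--Malik paradox. \emph{SIAM Journal on Applied Mathematics} 57, 1328--1342.

Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.

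Lawler, G. F. and Limic, V. (2010). \emph{Random Walk: A Modern Introduction}. Cambridge University Press.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. \emph{Annals of Statistics} 25, 387--413.

M\"uller, H.-G. (1992). Change-points in nonparametric regression analysis. \emph{Annals of Statistics} 20, 737--761.

Perona, P. and Malik, J. (1990). Scale-space and edge detection using anisotropic diffusion. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 12, 629--639.

Pollak, I., Willsky, A. S. and Krim, H. (2000). Image segmentation and edge enhancement with stabilized inverse diffusion equations. \emph{IEEE Transactions on Image Processing} 9, 256--266.

Thompson, J. R. J. and Braun, W. J. (2020). Anisotropic local constant smoothing for change-point regression function estimation. arXiv:2012.00180.

\end{document}
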